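# The Exact Price of Delayed Observation: Universal Policy Tracking under Adversarial Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler sees the current channel but learns of arrivals $D$ slots late, and it must keep up with a policy that has fresh information. Liu and Modiano bounded the extra backlog for stationary channels and arrivals fixed in advance, and left adversarial dynamics open. We determine the optimal worst-case gap for every known, bounded family of compact convex rate regions. It equals $D$ times the size of the smallest downward closed convex set that has every region as a Minkowski summand, and it is infinite if no such set has finite size. For total backlog, the formula remains exact when the channel is i.i.d. and only the arrivals adapt.

The formula separates the standard wireless models. Take $n\ge2$ users with gains in $\{0\}\cup[a,b]$, where $0<a<b$, and a horizon $T\gg D$. The optimal total gap is bounded on the Gaussian multiple-access channel, is $(1+o(1))\,n(n-1)D\ln(T/D)$ on the Gaussian broadcast channel, and is $\Theta(\sqrt{DT})$ under time division. For $M\times M$ matchings with ON/OFF links and one queue per link, the optimal gap is finite but at least $((M-1)!)^2D$.

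## 1. Introduction

Wireless schedulers are usually designed for fresh queue information, while deployed controllers receive it late. Liu and Modiano [1] proposed to handle this mismatch for all policies at once. Their Universal Tracking (UT) algorithm runs the given policy in an emulator that pairs old arrivals with the current channel. On the uplink, the expected average backlog then rises by at most $D$ times the arrival rate. The argument needs a stationary channel and arrivals that do not react to it. They name adversarial dynamics as a direction for future work.

Without these assumptions, UT can fail completely. Let a unit-rate link be ON for two slots and OFF for two, periodically, and let one packet arrive in each ON slot. Take a policy that serves whenever it can, unless more than one packet is waiting. With fresh information its queue stays empty. With $D=2$, the emulator receives the first two packets during OFF slots, and UT never serves again.

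An alternative is to compute what the policy really did $D$ slots ago and repay the difference. This raises its own difficulty. If we served user 1 in place of user 2, we must later trade service back, and the channel may offer a worse exchange rate by then. Whether these losses accumulate depends on the shapes of the rate regions.

Andrews and Zhang [2] introduced repayment schemes for a base station that serves one user at a time. They showed that finite rate sets allow stability at critical load and that infinite ones can preclude it. They later obtained queue bounds quadratic in the number of users [3]. MaxWeight has been analyzed in general adversarial networks with slack [4, 5]. For traffic that is feasible over windows of $W$ slots, Liang and Modiano [6] proved an $O(\sqrt{TW})$ backlog bound in general and an $\Omega(W)$ lower bound. They also proved an $O(W)$ bound for finitely many network states, using one action queue per state. These results do not say which general rate regions permit a bounded gap, or what the best gap is.

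We answer both questions with one geometric quantity, and give an algorithm, Envelope Tracking (ET), whose guarantee matches it. Table 1 lists the resulting values. In particular, a continuum of channel states can cost only a constant, whereas ON/OFF links can cost a factorial. The Gaussian uplink and downlink also behave differently. On the downlink, MaxWeight can accumulate backlog of order $\sqrt T$ where ET needs only order $\ln T$.

**Table 1.** Optimal worst-case gap in a single queue. Entries without $T$ are for an unlimited horizon. Gains and continuous rates lie in $\{0\}\cup[a,b]$, with $0<a<b$.

| System | Gap |
|---|---|
| Server allocation, ON/OFF links | $(n-1)D$ |
| Gaussian multiple access | $(n-1)D\ln\frac{(1+b)^2}{1+2b}$ |
| Gaussian broadcast | $(2+o(1))(n-1)D\ln(T/D)$ |
| Server allocation, continuous rates | $\Theta(\sqrt{DT})$ |
| $M\times M$ matching, ON/OFF links | between $((M-1)!)^2D$ and $30(M!)^2D$ |

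Several of our tools have precedents. The recursion of safe sets is that of Bertsekas [7]. Invariant sets also bound accumulated error in error diffusion, where sufficient conditions are known for families of polytopes [8]. Sums of segments govern balancing games [9], and the linear growth in the first row of Table 1 parallels the carpool problem [10]. Minkowski summands are classical [11], and they also characterize mixable losses in online learning [12]. Our general $O(\sqrt{DT})$ upper bound is Blackwell's argument [13].

Section 2 gives the model, the algorithm and the general theorems. Sections 3, 4 and 5 treat the uplink, the downlink and networks with many transmitters and receivers. Section 6 concludes, and the appendices contain the proofs.

## 2. General Networks

### 2.1 System Model

There are $n$ queues, initially empty. Let $\mathcal K$ be a known, uniformly bounded family of nonempty compact convex subsets of $\mathbb R^n$. In slot $t$ the channel presents a rate region $K(t)\in\mathcal K$, the controller picks a service vector in $K(t)$, and the exogenous input is $A(t)\in\mathbb R^n$. Convexity means that time sharing is allowed. Negative service represents traffic forwarded into a queue, and negative input represents uncontrolled service.

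A *policy* $\pi$ chooses $F^\pi(t)\in K(t)$ from the regions and inputs up to slot $t$. If it is randomized, we fix its seed. A *tracker* is given $\pi$ and may randomize. It chooses $F(t)\in K(t)$ from the regions up to slot $t$ and the inputs up to slot $t-D$, where $D\ge1$. The backlogs evolve as
$$
\begin{aligned}
Q^\pi(t+1)&=[Q^\pi(t)+A(t)-F^\pi(t)]^+,\\
Q(t+1)&=[Q(t)+A(t)-F(t)-\varepsilon\mathbf 1]^+ .
\end{aligned}
$$
Here $\varepsilon\ge0$ is extra service granted to every queue of the tracker. The main case is $\varepsilon=0$. Positive values are also our tool for finite horizons.

Throughout, $\|\cdot\|$ is either the sum norm (total backlog) or the maximum norm (largest queue). The optimal gap is
$$
G_\varepsilon(T)=\inf_{\text{trackers}}\ \sup_{\pi,\,K(\cdot),\,A(\cdot)}\ \sup_{t\le T}\ \mathbb E\,\big\|[Q(t)-Q^\pi(t)]^+\big\|,
$$
where the sequences are fixed in advance and $T=\infty$ is allowed. Our upper bounds on $G_\varepsilon$ hold on every sample path, so they also cover adaptive adversaries.

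Our lower bounds for tracking use a single policy $\pi_0$, which serves $A(t)$ whenever $A(t)\in K(t)$. They use only such inputs, so $Q^{\pi_0}\equiv0$. In single-hop networks, where $K\subset\mathbb R^n_+$, these inputs are ordinary bounded arrivals.

### 2.2 Our Approach

An *envelope* is a set $E=B-\mathbb R^n_+$, where $B\subset\mathbb R^n_+$ is nonempty, compact and convex. Its *size* is $\rho(E)=\max_{z\in B}\|z\|$. Envelopes are closed, convex and downward closed, and $z\in E$ implies $[z]^+\in E$.

We say that $E$ *$\varepsilon$-absorbs* $K$ if for every $z\in E$ there is a $y\in K$ with
$$
z-y-\varepsilon\mathbf 1+K\subset E. \tag{1}
$$
Thus a tracker with service deficit $z$ can play $y$ and stay in $E$, whatever the policy plays. For $\varepsilon=0$, condition (1) says that $E=L+K$ for a convex set $L$, that is, $K$ is a *Minkowski summand* of $E$. Define
$$
\kappa_\varepsilon=\inf\{\rho(E): E\text{ is an envelope that }\varepsilon\text{-absorbs every }K\in\mathcal K\},
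$$
with $\inf\emptyset=\infty$.

**Algorithm 1 (Envelope Tracking).** The inputs are $\pi$ and an envelope $E$ that $\varepsilon$-absorbs every $K\in\mathcal K$. Set $Z(0)=\dots=Z(D-1)=0$. In slot $t$:

1. If $t\ge D$, compute $F^\pi(t-D)$ by running $\pi$ on the true history, and set
$$Z(t)=[Z(t-D)+F^\pi(t-D)-F(t-D)-\varepsilon\mathbf 1]^+.$$
2. Observe $K(t)$ and apply any $F(t)\in K(t)$ with $Z(t)-F(t)-\varepsilon\mathbf 1+K(t)\subset E$.

ET keeps one deficit for each residue of $t$ modulo $D$. Each deficit is therefore up to date when its turn comes.

### 2.3 Performance Analysis

**Theorem 1.** *For every $\mathcal K$, $D\ge1$ and $\varepsilon\ge0$,*
$$G_\varepsilon(\infty)=D\,\kappa_\varepsilon .$$
*ET guarantees $\|[Q(t)-Q^\pi(t)]^+\|\le D\rho(E)$ at all times on every sample path. In particular, for $\varepsilon=0$ a bounded gap is achievable if and only if all the rate regions are Minkowski summands of one envelope.*

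*Proof outline:* The excess backlog is at most the sum of the $D$ deficits. Conversely, an adversary that repeats each move $D$ times reduces the problem to a game with unit delay. The safe positions of this game form an absorbing envelope. See Appendix B.

The same quantities give the growth of the gap over a finite horizon. Put $\Gamma(m)=\inf_{\varepsilon\ge0}(\kappa_\varepsilon+\varepsilon m)$.

**Theorem 2.** *Let $T=mD$ for an integer $m\ge1$. Then $G_0(T)\le D\kappa_\varepsilon+\varepsilon T\|\mathbf 1\|$ for every $\varepsilon\ge0$. Conversely, $G_0(T)<Dg$ implies $\kappa_{g/m}\le g$. Hence*
$$\tfrac12 D\,\Gamma(m)\le G_0(T)\le\|\mathbf 1\|\,D\,\Gamma(m).$$

*Proof outline:* We take the Minkowski average of the sets that are safe for $0,\dots,m-1$ rounds. Their failures to absorb a region telescope, and the resulting bound is the same for all regions. See Appendix C.

The adversary need not control the channel. The next theorem keeps a stationary channel, as in [1], and lets only the arrivals adapt.

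**Theorem 3.** *Let $\varepsilon=0$ and use the sum norm. Suppose that the $K(t)$ are i.i.d. and that $\mathcal K$ is the support of their law in the Hausdorff metric. For every $0\le g<\kappa_0$ there is a randomized arrival rule, observing the current region and backlog, with the following property. We have $Q^{\pi_0}\equiv0$, and under every tracker, almost surely $\|Q(t)\|_1>Dg$ for all large $t$.*

*Proof outline:* Random arrivals eventually reproduce the attack of Theorem 1. From then on, the adversary keeps the total backlog from falling. See Appendix D.

So $D\kappa_0$ is also the optimal long-run average gap in this setting.

Our results also apply to scheduling with fresh information. Divide time into frames of $W\ge2$ slots. Call nonnegative arrivals *$W$-constrained* if their sum over each frame is at most $\sum_t x(t)$ for some choice of $x(t)\in K(t)$ in that frame.

**Corollary 1.** *Suppose that all regions lie in $[0,b]^n$ and $\{0\}\in\mathcal K$. Consider online schedulers with no delay and no extra service, facing $W$-constrained arrivals. Their optimal worst-case backlog lies between $(W-1)\kappa_0$ and $W(\kappa_0+2b\|\mathbf 1\|)$. Over $m$ frames, it lies between $\frac12(W-1)\Gamma(m)$ and $W\|\mathbf 1\|(\Gamma(m)+2b)$.*

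The proof is in Appendix C.

## 3. Uplink

From now on $n\ge2$, and $\mathbf e_i$ denotes a unit vector. Let $\omega=\|(0,1,\dots,n-1)\|$. This is $n-1$ in the maximum norm and $n(n-1)/2$ in the sum norm. Asymptotic statements fix $\mathcal K$ and let $\varepsilon\to0$ or $T/D\to\infty$.

In the *Gaussian multiple-access channel* with gains $g_i$, the rate region in nats is
$$K=\Big\{x\ge0:\ \sum_{i\in I}x_i\le\ln\Big(1+\sum_{i\in I}g_i\Big)\ \text{for every set } I\text{ of users}\Big\}.$$
In *server allocation* (time division) with rates $c_i$, it is $K=\operatorname{conv}\{0,c_1\mathbf e_1,\dots,c_n\mathbf e_n\}$.

**Theorem 4.** *Let $0\le a<b$.*

*(a) For the multiple-access channel with gains in $\{0\}\cup[a,b]$,*
$$\kappa_0=\omega\ln\frac{(1+b)^2}{1+2b}.$$

*(b) Consider server allocation with rates in $\{0\}\cup R$, where $R\subset(0,\infty)$ is finite. For each distinct ratio $s$ of two elements of $R$, let $a_s=\max\{c\in R:sc\in R\}$. In the maximum norm, $\kappa_0=(n-1)\sum_sa_s$.*

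*(c) For server allocation with rates in $\{0\}\cup[a,b]$, we have $\kappa_\varepsilon=\Theta(1/\varepsilon)$ and $G_0(T)=\Theta(\sqrt{DT})$. The upper bounds hold for every $\mathcal K$.*

*Proof outline:* An absorbing envelope must pay separately for every exchange rate between two users. Multiple access has a single exchange rate, whereas server allocation has one for each ratio of rates. See Appendix E.

When continuous rates are random rather than adversarial, the gap remains unbounded but grows more slowly.

**Theorem 5.** *Consider server allocation with i.i.d. rate vectors whose density on $[a,b]^n$, $0<a<b$, is bounded above and away from zero. Fix $D$ and let $\varepsilon=0$. Against arrivals that may depend on the past and on the current rates, the optimal worst-case expected gap at time $T$ is $\Theta(T^{1/3})$.*

*Proof outline:* A deficit of size $R$ grows only at a near tie between two users. Such a tie has probability of order $1/R$ and adds order $1/R$. See Appendix F.

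## 4. Downlink

### 4.1 System Model

Consider the *Gaussian broadcast channel* with unit power. A user with gain $g_i>0$ has noise level $N_i=1/g_i$. Superposition coding gives these users consecutive subintervals of $[0,1]$, in order of increasing noise. A user holding the interval $I$ gets rate $\int_I dp/(N_i+p)$. The region $K$ consists of the nonnegative vectors dominated by mixtures of these rate vectors. For weights $u>0$,
$$
\max_{x\in K}u\cdot x=\int_0^1\max_{i:\,g_i>0}\frac{u_i}{N_i+p}\,dp . \tag{2}
$$
This formula is due to Tse [15]. The right side bounds every allocation. It is attained because the maximizing user moves from low to high noise as $p$ grows.

### 4.2 Performance Analysis

**Theorem 6.** *For the broadcast channel with gains in $\{0\}\cup[a,b]$, where $0<a<b$,*
$$\kappa_\varepsilon=2\omega\ln(1/\varepsilon)+O(1),\qquad G_0(T)=(2+o(1))\,\omega D\ln(T/D).$$

*Proof outline:* The problem reduces to pairs of users. For two unequal gains and weights $(s,1)$, the second derivative of (2) is $1/(s|1-s|)$ on an interval and zero outside it. The gains affect only the interval, so one envelope can serve many regions at once. The integral of this density diverges logarithmically on both sides of $s=1$. See Appendix G.

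### 4.3 Comparison with MaxWeight

When $D=1$, the controller knows $Q(t)$ and can maximize $Q(t)\cdot F$ over $K(t)$. If $Q^{\pi_0}\equiv0$, this is also MaxWeight applied to the service deficits.

**Theorem 7.** *In the setting of Theorem 6, let $n=2$, $D=1$ and $\varepsilon=0$. For MaxWeight with any deterministic tie-breaking rule, there are channel and arrival sequences with $Q^{\pi_0}\equiv0$ and $\|Q(T)\|_1=\Omega(\sqrt T)$.*

*Proof outline:* The adversary slightly weakens the channel of the longer queue. MaxWeight still gives that queue all the power, and so loses some sum rate in every slot. See Appendix H.

## 5. Multiple Transmitters and Receivers

The bi-directional system of [1] pairs service providers with infrastructure providers. We consider one direction of such a system, with $M$ nodes on each side and one queue per link. Each link is either OFF or ON with unit rate. The region $K(t)$ is the convex hull of the matchings of the ON links.

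**Theorem 8.** *For $M\ge2$, in the maximum norm, $((M-1)!)^2\le\kappa_0\le30\,(M!)^2$.*

*Proof outline:* Every Hamiltonian cycle offers an exchange between two perfect matchings. The envelope must pay for each such exchange separately. See Appendix I.

By Corollary 1, no online scheduler has a backlog bound polynomial in $M$ for this network, even with fresh information and $W=2$. The polynomial bound of [3] therefore cannot extend from one base station to matching constraints.

## 6. Conclusion

For convex rate regions, the worst-case price of observation delay is $D$ times the size of the smallest envelope having all the regions as summands. This decides when a bounded gap is possible. Its approximate version gives the growth rate when the gap is unbounded.

ET needs to know the family $\mathcal K$, and it solves a convex feasibility problem in each slot. We have not studied the cost of that computation. We also leave open whether one tracker can match these bounds without knowing $\mathcal K$.

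## Appendix A. Three Lemmas on Envelopes

Write $h_X(u)=\sup_{x\in X}u\cdot x$ and $E\ominus K=\{v:v+K\subset E\}$. Condition (1) is equivalent to
$$E-\varepsilon\mathbf 1\subset(E\ominus K)+K.$$
For $u\ge0$ we have $h_E(u)=h_B(u)$. Hence $\rho(E)$ equals $h_E(\mathbf 1)$ in the sum norm and $\max_ih_E(\mathbf e_i)$ in the maximum norm. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *An envelope $E$ $\varepsilon$-absorbs $K$ if and only if there is a convex, positively homogeneous function $f$ on $(0,\infty)^n$ with*
$$0\le h_E(u)-h_K(u)-f(u)\le\varepsilon\|u\|_1\qquad(u>0).$$

*Proof.* If $E$ $\varepsilon$-absorbs $K$, take $f=h_{E\ominus K}$.

Conversely, let $L=\{v:u\cdot v\le f(u)\text{ for all }u>0\}$. Every subgradient of $f$ lies in $L$, so $h_L=f$ on the open orthant. The left inequality, extended to $u\geq0$ by continuity of $h_E$, gives $L+K\subset E$.

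Suppose that $z\in E$ and $z-\varepsilon\mathbf 1\notin L+K$. The set $L+K$ is closed, convex and downward closed. Hence some $u\ge0$ satisfies
$$u\cdot(z-\varepsilon\mathbf 1)>h_L(u)+h_K(u).$$
By subadditivity, this inequality persists at $u+\eta\mathbf 1$ for small $\eta>0$. That contradicts the right inequality of the lemma. ∎

**Lemma 2.** *Let $V\subset\mathbb R^n$ be finite. Let $B$ be the sum, over $v\in V$, of the segments joining $[v]^+$ and $[-v]^+$. Let $K$ be a polytope such that every edge exposed by a positive weight vector has edge vector $\theta v$, with $v\in V$ and $|\theta|\le1$. Then $B-\mathbb R_+^n$ $0$-absorbs $K$.*

*Proof.* We have $h_B(u)=\sum_v\max(u\cdot[v]^+,u\cdot[-v]^+)$. By Lemma 1, it suffices to show that $h_B-h_K$ is convex on the open orthant.

By continuity, we need only check generic segments. Along such a segment, the maximizing face of $K$ is a vertex, except at finitely many points where it is an edge. Let $w$ be the direction of the segment. At a point exposing an edge $\theta v$, we have $u\cdot v=0$, and the slope of $h_K$ jumps by $|\theta\,w\cdot v|$. At the same point, the slope of the term of $h_B$ indexed by $v$ jumps by $|w\cdot v|$. So the slope of the difference never decreases. ∎

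For the last lemma, fix $u>0$ and a coordinate $i$. Let the $i$th weight vary in $(0,u_i]$ while the others stay fixed. Write $h[J]$ for the chord slope of a function $h$ over an interval $J$ of this line.

**Lemma 3.** *Let $E=B-\mathbb R^n_+$ $\varepsilon$-absorb every $K\in\mathcal K$, and let $\beta$ maximize $u\cdot\beta$ over $B$. The slopes $h_E[J]$ lie in $[0,\beta_i]$ and are nondecreasing from left to right. If $J$ lies to the left of $J'$, then for every $K\in\mathcal K$,*
$$
h_E[J']-h_E[J]\ge h_K[J']-h_K[J]-\varepsilon\|u\|_1\Big(\frac1{|J|}+\frac1{|J'|}\Big). \tag{3}
$$
*In particular, suppose that $\varepsilon=0$ and that the support functions of regions $K_1,K_2,\dots\in\mathcal K$ have slope jumps $d_1,d_2,\dots$ at distinct points of $(0,u_i)$. Then $\beta_i\ge\sum_kd_k$.*

*Proof.* The function $h_E$ is convex and nondecreasing, and $\beta$ is a subgradient at $u$. This proves the first claim.

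By Lemma 1, $h_E=h_K+f+r$ on the line, with $f$ convex and $0\le r\le\varepsilon\|u\|_1$. This gives (3). When $\varepsilon=0$, it also shows that $h_E$ has at least the slope jump of each $h_K$ at every point. ∎

## Appendix B. Proof of Theorem 1

*Upper bound.* By (1) and induction, step 2 of ET is always feasible and $Z(t)\in E\cap\mathbb R^n_+$. We claim that
$$
Q(t)\le Q^\pi(t)+\sum_{s=t}^{t+D-1}Z(s). \tag{4}
$$
This holds at $t=0$. If it holds at $t$, then
$$
\begin{aligned}
Q(t)+A(t)-F(t)-\varepsilon\mathbf 1\le{}&\big(Q^\pi(t)+A(t)-F^\pi(t)\big)\\
&+\big(Z(t)+F^\pi(t)-F(t)-\varepsilon\mathbf 1\big)+\sum_{s=t+1}^{t+D-1}Z(s).
\end{aligned}
$$
The two brackets are at most $Q^\pi(t+1)$ and $Z(t+D)$. The resulting bound is nonnegative, so it also bounds $Q(t+1)$. This proves (4), and hence the gap is at most $D\rho(E)$. Note that (4) uses only the recursion for $Z$, and holds for arbitrary sequences $F$ and $F^\pi$.

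*Safe sets.* Fix $g\ge0$. Define $S_0=\{z:\|[z]^+\|\le g\}$ and
$$
S_{k+1}=\big\{z\in S_k:\ [z]^+\in(S_k\ominus K)+K+\varepsilon\mathbf 1\ \text{ for all }K\in\mathcal K\big\}.
$$
By induction, each $S_k$ is closed, convex and downward closed, and $z\in S_k$ if and only if $[z]^+\in S_k$. Convexity is preserved because $z\mapsto[z]^+$ is convex in each coordinate, while the sets $(S_k\ominus K)+K$ are convex and downward closed. So each nonempty $S_k$ is an envelope.

Suppose that $0\in S_k$ for every $k$. Then $S_\infty=\bigcap_kS_k$ is an envelope of size at most $g$. For $z\in S_\infty$ and $K\in\mathcal K$, the sets
$$\{y\in K:[z]^+-y-\varepsilon\mathbf 1+K\subset S_k\}$$
are nonempty, compact and nested. A common point satisfies (1) for $S_\infty$. Hence $\kappa_\varepsilon\le g$.

*The attack.* If $g<\kappa_\varepsilon$, it follows that $0\notin S_m$ for some $m$. It remains to prove the following statement.

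$(\ast)$ *If $0\notin S_m$, then for every tracker of $\pi_0$ there are sequences with $A(t)\in K(t)$ such that $\mathbb E\|Q(t)\|>Dg$ for some $t\le mD$.*

We build the sequences in blocks of $D$ slots. Starting from $z_0=0$, we maintain
$$z_j\ge0,\qquad z_j\notin S_{m-j},\qquad \mathbb E\,Q(jD)\ge Dz_j .$$
We stop once $z_j\notin S_0$, which happens by $j=m$. At that point $\mathbb E\|Q(jD)\|\ge D\|z_j\|>Dg$.

Otherwise $z_j\in S_k\setminus S_{k+1}$ for some $k\le m-j-1$. So there is a region $K_j$ such that
$$
\text{for every }y\in K_j\text{ there is }x\in K_j\text{ with }z_j+x-y-\varepsilon\mathbf 1\notin S_k. \tag{5}
$$
Present $K_j$ throughout the block. The tracker sees none of this block's arrivals before the block ends. Its expected average action $y\in K_j$ therefore does not depend on them.

Take $x$ from (5) and let $A(t)=x$ throughout the block. Set $z_{j+1}=[z_j+x-y-\varepsilon\mathbf 1]^+$. This point lies outside $S_k\supset S_{m-j-1}$. Also, $\mathbb E\,Q((j+1)D)$ is nonnegative and at least $D(z_j+x-y-\varepsilon\mathbf 1)$. The invariant is preserved. ∎

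## Appendix C. Proof of Theorem 2 and Corollary 1

*Upper bound.* Run ET with parameter $\varepsilon$ in a system that has no extra service. Removing that service adds at most $\varepsilon t\mathbf 1$ to the right side of (4).

*Lower bound.* Suppose that $G_0(T)<Dg$, and construct the sets $S_k$ with $\varepsilon=0$. By $(\ast)$, we have $0\in S_m$. The Minkowski average
$$E=\frac1m(S_0+\dots+S_{m-1})$$
is an envelope of size at most $g$.

Fix $K\in\mathcal K$. For $k<m$ we have $S_{k+1}\subset(S_k\ominus K)+K\subset S_k$. Hence, on the open orthant,
$$0\le h_{S_k}-h_K-h_{S_k\ominus K}\le h_{S_k}-h_{S_{k+1}}.$$
Average over $k$, and put $f=\frac1m\sum_{k<m}h_{S_k\ominus K}$. This gives
$$0\le h_E(u)-h_K(u)-f(u)\le\frac{h_{S_0}(u)-h_{S_m}(u)}m\le\frac gm\|u\|_1 .$$
By Lemma 1, $\kappa_{g/m}\le g$, and so $\Gamma(m)\le2g$. ∎

*Corollary 1.* Once a frame ends, the scheduler can compute vectors $x(t)$ that cover its arrivals. It can therefore run ET with $D=W$ and with $x(t)$ in place of $F^\pi(t)$. In each coordinate, the reference backlog is the maximum of $\sum(A-x)$ over intervals ending at the present. Complete frames contribute at most zero, and the two partial frames contribute at most $Wb$ each. Both upper bounds now follow from (4), as above.

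For the lower bounds, use one frame for each block of $(\ast)$. Present $K_j$ without arrivals for $W-1$ slots. Then present the region $\{0\}$ with arrival $(W-1)x$. This input is $W$-constrained, and the proof of $(\ast)$ gives backlog above $(W-1)g$ within $m$ frames whenever $0\notin S_m$. That condition holds for some $m$ if $g<\kappa_0$, and for the given $m$ if $g<\Gamma(m)/2$. ∎

## Appendix D. Proof of Theorem 3

Say that the adversary *holds* if it chooses $A(t)$ to maximize $\mathbf 1\cdot x$ over $K(t)$. While it holds, $\|Q(t)\|_1$ cannot decrease.

Choose $g'\in(g,\kappa_0)$, construct the sets $S_k$ for $g'$, and take $m$ with $0\notin S_m$. Choose $\eta>0$ with $3nm\eta<g'-g$. Let $\mathcal N$ be a finite Euclidean $\eta$-net of $\bigcup_{K\in\mathcal K}K$. The support $\mathcal K$ is compact by the Blaschke selection theorem. So there is a $q>0$ such that, for every $K\in\mathcal K$, the region $K(t)$ is within $\eta$ of $K$ with probability at least $q$.

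At the start of each block of $D$ slots, the adversary draws $v$ uniformly from $\mathcal N$. During the block, $A(t)$ is the point of $K(t)$ nearest to $v$. If $\|Q\|_1>Dg$ at the end of a block, the adversary holds forever.

Consider $m$ consecutive blocks before holding begins. For the analysis only, run the construction of Appendix B from $z_0=0$. In block $j$, choose $K_j$ as in (5). Let $y$ be the projection onto $K_j$ of the tracker's actual average action, and let $x$ be the corresponding point in (5). These choices can be made measurably, since the conditions defining them are open.

Call the block *good* if all its regions are within $\eta$ of $K_j$ and $v$ is within $\eta$ of $x$. Given the past, the regions and actions of the block are independent of $v$. So the block is good with conditional probability at least $q^D/|\mathcal N|$.

In a good block, each arrival is within $2\eta$ of $x$, and the average action is within $\eta$ of $y$. After $j$ good blocks we therefore have $Q\ge Dz_j-3jD\eta\mathbf 1$, whatever the starting backlog. Some $j\le m$ has $\|z_j\|_1>g'$, and then $\|Q\|_1>Dg$.

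Each group of $m$ blocks thus triggers holding with conditional probability at least $(q^D/|\mathcal N|)^m$. Hence holding starts almost surely. ∎

## Appendix E. Proof of Theorem 4

*(a)* Let $\alpha=\ln\frac{(1+b)^2}{1+2b}$ and $r(I)=\ln(1+\sum_{i\in I}g_i)$. The region is a polymatroid, so the greedy rule applies [14]. If the users are listed as $i_1,\dots,i_n$ in decreasing order of positive weight, then $u\cdot x$ is maximized by
$$x_{i_k}=r(\{i_1,\dots,i_k\})-r(\{i_1,\dots,i_{k-1}\}).$$
An edge exposed by positive weights therefore joins the greedy points of two orders that differ by swapping adjacent users $i$ and $j$. Let $\sigma$ be the total gain of the users preceding them. The edge vector is $\delta(\mathbf e_i-\mathbf e_j)$, where
$$\delta=\ln\Big(1+\frac{g_ig_j}{(1+\sigma)(1+\sigma+g_i+g_j)}\Big)\le\ln\Big(1+\frac{b^2}{1+2b}\Big)=\alpha .$$
Apply Lemma 2 with $V=\{\alpha(\mathbf e_i-\mathbf e_j):i<j\}$. The resulting envelope has support function $\alpha\sum_{i<j}\max(u_i,u_j)$ and size $\alpha\omega$.

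For the lower bound, apply Lemma 3 with $u=(1,2,\dots,n)$. For $j<i$, give users $i$ and $j$ gain $b$ and the others gain zero. Along coordinate $i$, the support function has a slope jump of $\alpha$ at $j$. Thus $\beta_i\ge(i-1)\alpha$ for every $i$, and $\|\beta\|\ge\alpha\omega$.

*(b)* Apply Lemma 2 with the vectors $a_s(\mathbf e_i-s\mathbf e_j)$, over all $i<j$ and all ratios $s$. Since $sa_s=a_{1/s}$, the envelope has size $(n-1)\sum_sa_s$.

For the lower bound, choose $u_2,\dots,u_n$ so that the numbers $su_j$ are all distinct, and take $u_1$ larger than all of them. Give users $1$ and $j$ the rates $a_s$ and $sa_s$, and the others rate zero. This produces a slope jump of $a_s$ at $su_j$. Lemma 3 yields $\beta_1\ge(n-1)\sum_sa_s$.

*(c)* Let $d$ bound the Euclidean diameters of the regions. Take
$$E=\{z:\|[z]^+\|_2\le R\},\qquad R=\frac{(d+\varepsilon\sqrt n)^2}{2\varepsilon}.$$
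Every point of $E$ is dominated by some $z\ge0$ with $\|z\|_2=R$, so it suffices to check (1) at such $z$. Let $y$ maximize $z\cdot y$ over $K$. For every $x\in K$,
$$\|z+x-y-\varepsilon\mathbf 1\|_2^2\le R^2-2\varepsilon R+(d+\varepsilon\sqrt n)^2=R^2 .$$
Hence $\kappa_\varepsilon=O(1/\varepsilon)$ for every family.

For the lower bound, we may shrink the family and assume $a>0$. Take $u=(b/a,1,\dots,1)$. For $s\in[1,b/a]$, the rates $(a,sa,0,\dots,0)$ give a slope jump of $a$ at $s$ along coordinate 1. Pack $[1,b/a]$ with consecutive intervals of length $4\varepsilon\|u\|_1/a$. By (3), the slope of $h_E$ rises by at least $a/2$ from each interval to the next. Thus $\beta_1=\Omega(1/\varepsilon)$.

It follows that $\Gamma(m)=\Theta(\sqrt m)$, and Theorem 2 gives $G_0(T)=\Theta(\sqrt{DT})$. ∎

## Appendix F. Proof of Theorem 5

*Upper bound.* Keep the deficits of ET, and let $F(t)$ be a vertex of $K(t)$ that maximizes $Z(t)\cdot F$. The current rates are independent of $Z(t)$. Put $R=\|Z(t)\|_2$ and $R'=\|Z(t+D)\|_2$. By convexity,
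$$R'^2\le R^2+\max_{x\text{ a vertex}}\big(2Z(t)\cdot(x-F(t))+\|x-F(t)\|_2^2\big).$$
So $R'^2\le R^2+2b^2$ always. Moreover, $R'\le R$ unless a second vertex has weight within $b^2$ of the best.

The best weight is at least $aR/\sqrt n$. For large $R$, a near tie therefore involves two users, one of whom has $Z_i(t)\ge aR/(b\sqrt n)$. Since the density is bounded, this event has probability at most $C/R$. Hence $\mathbb E[R'^3\mid Z(t)]\le R^3+C$. This inequality is immediate for bounded $R$. It follows that $\mathbb E\|Z(t)\|_2=O(t^{1/3})$, and (4) finishes the bound.

*Lower bound.* Fix $\theta_0\in(0,1/2)$ with $(1+\theta_0)/(1-\theta_0)<b/a$. For a large parameter $R$, put
$$\Phi(q)=q_1+q_2+\frac{(q_1-q_2)^2}{2R}.$$
Let $\tau$ be the first time that $Q_1+Q_2>\theta_0R/2$. The function $\Phi$ is increasing in both coordinates where $|q_1|+|q_2|\le\theta_0R$. So before $\tau$, truncation at zero can only raise it. Writing $u=\nabla\Phi(Q(t))$ and $\Delta=A(t)-F(t)$, we get
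$$\Phi(Q(t+1))-\Phi(Q(t))\ge u\cdot\Delta+\frac{(\Delta_1-\Delta_2)^2}{2R}.$$

If $|u_1c_1-u_2c_2|\le a^2/(2R)$, the adversary chooses $A(t)$ from $\{c_1\mathbf e_1,c_2\mathbf e_2\}$ by a fair coin. The expected increase is then at least $-a^2/(4R)+a^2/(2R)$. By the choice of $\theta_0$ and the lower bound on the density, this case has probability at least $c/R$. Otherwise the adversary chooses the vertex of larger $u$-weight, and the increase is nonnegative.

Up to time $\tau$, the function $\Phi$ thus has drift at least $c/R^2$ and stays below $CR$. Hence $\mathbb E\min(\tau,T)\le CR^3$. Taking $R$ to be a small multiple of $T^{1/3}$ gives $\Pr(\tau\le T)\ge1/2$. From time $\tau$ on, the adversary holds as in Appendix D. Therefore $\mathbb E\|Q(T)\|_1\ge\theta_0R/4$. ∎

## Appendix G. Proof of Theorem 6

*Two users.* Let $H(s)$ be the value of (2) for two active users with weights $(s,1)$. Put $r(p)=(N_1+p)/(N_2+p)$. User 1 wins the power level $p$ when $s>r(p)$. So the measure $H''$ is the image of $dp/(N_1+p)$ under $r$.

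If $N_1=N_2$, this measure is an atom at $1$ of mass $\ln(1+1/N_1)$. Otherwise $r'(p)=(1-r(p))/(N_2+p)$, and a change of variables gives
$$
H''(s)=\frac1{s|1-s|}\quad\text{between }\frac{N_1}{N_2}\text{ and }\frac{N_1+1}{N_2+1}, \tag{6}
$$
with no other mass.

*Upper bound.* Let $\varepsilon$ be small. Given $K$, round the noise levels of the active users up to multiples of $\varepsilon/b^2$, and call the new region $K'$. Since $N_i\ge1/b$, formula (2) gives
$$
0\le h_K(u)-h_{K'}(u)\le\varepsilon\|u\|_1 . \tag{7}
$$
The rounded levels lie in $[1/b,\bar N]$, where $\bar N=1/a+1/b^2$. Put
$$\Lambda=b\bar N,\qquad \eta=\frac{\varepsilon}{b^2(\bar N+1)}.$$
For two distinct rounded levels, $r(p)\in[1/\Lambda,\Lambda]$ and $|r(p)-1|\ge\eta$. So for every pair of active users in $K'$, the measure $H''$ is dominated by
$$\nu=\ln(1+b)\,\delta_1+\mathbb 1\{1/\Lambda\le s\le\Lambda,\ |s-1|\ge\eta\}\,\frac{ds}{s|1-s|}.$$
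Define
$$\psi(u_i,u_j)=\int\max(u_i,su_j)\,\nu(ds),\qquad h(u)=\sum_{i<j}\psi(u_i,u_j).$$
The function $h$ is sublinear on $\mathbb R^n$, and $h(-\mathbf e_i)\le0$ for all $i$. It is therefore the support function of a compact convex set $B\subset\mathbb R^n_+$.

We claim that $h-h_{K'}$ is convex on the open orthant. This is clear if at most one user is active. Otherwise, let $h_{ij}$ be the support function of the rounded region of an active pair $i<j$. The second derivative of $\psi(\cdot,1)$ is $\nu$. Hence $\psi-h_{ij}$ is convex along the line $u_j=1$, and by homogeneity it is convex on the open quadrant.

Next, for $k\ge2$ real numbers,
$$\sum_{i<j}\max(v_i,v_j)-\max_iv_i=\sum_{l=2}^{k-1}(\text{sum of the }l\text{ largest }v_i),$$
which is a convex function of $v$. Substitute $v_i=u_i/(N_i+p)$, with the rounded levels, and integrate over $p$. This shows that $\sum h_{ij}-h_{K'}$ is convex, where the sum runs over active pairs. The remaining terms $\psi$ of $h$ are convex, so the claim follows.

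By (7), Lemma 1 applies with $f=h-h_{K'}-\varepsilon\|u\|_1$. Thus $B-\mathbb R^n_+$ $\varepsilon$-absorbs $K$. Its size is at most
$$\omega\int\max(1,s)\,\nu(ds)\le\omega\big(\ln(1+b)+2\ln(\Lambda/\eta)\big)=2\omega\ln(1/\varepsilon)+O(1).$$

*Lower bound.* Apply Lemma 3 with $u=(1,\dots,n)$. Fix $N\in(1/b,1/a)$ and put $\lambda=\sqrt{1+1/N}$. Choose $0<\delta<1/(2n)$ with $N(1\pm\delta)\in[1/b,1/a]$. Let $\Psi$ be a fixed function with $\Psi''(s)=1/(s|1-s|)$ on each side of $1$.

Fix $j<i$ and a sign, and put $x_k=\pm\delta\lambda^{-k}$. Let $I_k$ be the interval with endpoints $1+x_k$ and $1+x_{k+1}$. Consider the region in which user $j$ has noise $N$, user $i$ has noise $N(1+x_k)$, and all other gains are zero. Along coordinate $i$, its support function is $s\mapsto jH(s/j)$. By (6), $H-\Psi$ is affine on $I_k\cup I_{k+1}$. Inequality (3) therefore gives
$$\big|h_E[jI_k]-h_E[jI_{k+1}]\big|\ge\big|\Psi[I_k]-\Psi[I_{k+1}]\big|-C\varepsilon\lambda^k .$$

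Sum over $0\le k<k^*$, where $k^*=\lfloor\log_\lambda(1/\varepsilon)\rfloor$. Both sequences of slopes are monotone, so the sums telescope. The error terms add up to $O(1)$. On this side of $j$, the slope of $h_E$ thus rises by at least
$$\Big|\int_{1+x_{k^*}}^{1+x_1}\frac{ds}{s|1-s|}\Big|-O(1)=\ln(1/\varepsilon)-O(1).$$
The $2(i-1)$ choices of $j$ and sign use disjoint parts of $(0,i)$. Hence $\beta_i\ge2(i-1)\ln(1/\varepsilon)-O(1)$ for every $i$, and $\rho(E)\ge2\omega\ln(1/\varepsilon)-O(1)$.

*Finite horizon.* By monotonicity we may take $T=mD$. Theorem 2 with $\varepsilon=1/m$ gives $G_0(T)/D\le2\omega\ln m+O(1)$. Now put $g=G_0(T)/D+1=O(\ln m)$. The converse in Theorem 2 gives
$$g\ge\kappa_{g/m}\geq2\omega\ln m-O(\ln\ln m).\qquad∎$$

## Appendix H. Proof of Theorem 7

Let $\ell=\ln(1+b)$ and $\sigma=Q_1+Q_2$. Theorem 6 implies $\kappa_0=\infty$. By $(\ast)$, a finite initial sequence therefore makes $\sigma$ as large as we wish.

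With both gains equal to $b$, the region is $\{x\ge0:x_1+x_2\le\ell\}$. By choosing $A(t)$ on the line $x_1+x_2=\ell$, the adversary can move any amount up to $\ell$ from the longer queue to the shorter one. At a tie, it can move any amount up to $\ell/2$ in one of the two directions. So it can reach $|Q_1-Q_2|=\ell/2$ without changing $\sigma$.

Suppose that $Q_1=Q_2+\ell/2$; the other case is symmetric. Put $s=Q_1/Q_2$ and present the gains $(b/s,b)$, which are allowed when $\sigma$ is large. For every $p>0$,
$$\frac{Q_1}{s/b+p}>\frac{Q_2}{1/b+p}.$$
MaxWeight therefore plays $F=(\ell',0)$, where $\ell'=\ln(1+b/s)<\ell$. Choose the arrival
$$A=(1-\theta)F+\theta\,(0,\ell)\in K,\qquad\theta=\frac{\ell}{\ell+\ell'}\ge\frac12 .$$
After this slot, $Q_2=Q_1+\ell/2$, and $\sigma$ has grown by $\theta(\ell-\ell')$. Since $s-1\ge\ell/\sigma$, this growth is at least $c/\sigma$. Repeating the step increases $\sigma^2$ by at least $2c$ in every slot. ∎

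## Appendix I. Proof of Theorem 8

*Upper bound.* Suppose that the symmetric difference of two matchings has several components. Switching one component produces two other matchings with the same midpoint, so the original pair does not span an edge. Hence every edge vector of a region is the alternating $\pm1$ vector of a single path or cycle.

A path or cycle is determined by the ordered lists of its vertices on the two sides, its starting side, and whether it is closed. So there are at most $4(e\,M!)^2<30(M!)^2$ of them. Apply Lemma 2 with one vector for each. Every vector adds at most $1$ to the size.

*Lower bound.* Fix a link $i$ and let $u_i=2$. Give the other links rationally independent weights in $(1,1+\frac1{2M})$. Among matchings of those links, one with more links is always heavier.

Turn ON exactly the links of a Hamiltonian cycle through $i$. This cycle has two perfect matchings, $P\ni i$ and $P'$. Along coordinate $i$, the support function is
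$$s\mapsto\max\Big(s+\sum_{l\in P\setminus\{i\}}u_l,\ \sum_{l\in P'}u_l\Big).$$
Its slope jumps by $1$ at the point $\sum_{l\in P'}u_l-\sum_{l\in P\setminus\{i\}}u_l$, which lies in $(\frac12,\frac32)$. By rational independence, different cycles give different points. There are $((M-1)!)^2$ Hamiltonian cycles through $i$, so Lemma 3 gives $\beta_i\ge((M-1)!)^2$. ∎
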